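# Algorithms can learn a unique and strict Nash equilibrium once memory exceeds the dimension of the game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiwara-Greve and Nielsen showed that best-response algorithms with finite memory and finite depth of reasoning can be trapped away from a unique and strict Nash equilibrium. We ask how complex a game must be for this to happen. A finite game has dimension at most $d$ if each player's action affects the incentives of the others linearly through $d$ statistics. We prove that one fixed rule, which recalls $d+1$ periods and only repeats or best responds, converges almost surely in every such game whose Nash equilibrium is unique and strict. The numbers of players and actions are irrelevant. Without forward-looking reasoning, $d$ periods are not enough, and no fixed depth of reasoning saves more than a constant factor. With $4d+10$ periods and a clock, convergence takes expected time polynomial in the number of action profiles for fixed $d$, and two players can reach exact equilibrium beliefs even if equilibria are mixed or multiple.

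**Keywords** Algorithm · Learning · Nash equilibrium · Bounded memory · Low-rank games

## Introduction

This paper takes up two questions left by the impossibility result of Fujiwara-Greve and Nielsen [5]. They fix a learning mechanism with finite memory and finite depth of reasoning, and then construct a game whose unique and strict Nash equilibrium the mechanism fails to reach. The first question is which games can deceive a given mechanism. If a long cycle of best responses were enough, finite algorithms would be unreliable in all sorts of large applications. The second question is whether algorithms can be made reliable without random experiments, which, as [5] points out, interfere with routine tasks.

We show that the relevant quantity is the *dimension* of the game: the number of statistics through which one player's action affects the incentives of the others. Consider players who either repeat a remembered action or best respond to a belief over remembered actions. Our main result (Propositions 1 and 4) is the following.

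> Such players can learn the equilibrium of every finite game of dimension at most $d$ with a unique and strict Nash equilibrium if and only if they remember at least $d+1$ periods.

A single rule achieves this for all numbers of players and actions. It uses neither the opponents' payoffs nor any knowledge of the statistics. For example, given a unique and strict equilibrium, three periods suffice for quadratic payoffs on an arbitrarily fine grid. In a traffic network with $R$ roads, $R+1$ periods suffice, although the number of routes may be exponential in $R$. We also treat players who must always best respond (Proposition 2), and speed of convergence and mixed equilibria (Proposition 3).

The closest positive results are those of Hurkens [9] and Young [18], who prove convergence to minimal curb sets when memory is large enough for the given game. That approach cannot give our result: already in dimension two, no fixed memory lets the above players always reach a minimal curb set (Proposition 5). Hart and Mas-Colell [7] and Jaggard et al. [10] find pure equilibria with two or three periods of recall, but by searching through all actions. The satisficing paths of Yongacoglu et al. [17] also allow dissatisfied players to make arbitrary moves.

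It is known that low-rank games have equilibria with small supports (Lipton et al. [12], Stein et al. [16]), and our dimension is a variant of their rank. The difficulty is to get such a support into memory. Each of its actions may be a best response only to a mixture of other actions, each of which requires a further mixture, and so on. We solve this by fitting a version of Harsanyi's [6] tracing procedure into $d+1$ periods of history. Thus the path-following methods that go back to Lemke and Howson [11] bear directly on the learning problem of [5].

## Basic model

### Nash equilibrium and dimension

Let $G=(A_i,u_i)_{i=1}^N$ be a finite normal-form game with $N\ge2$ and $|A_i|\ge2$, and let $A=\prod_iA_i$. Write $\Delta(X)$ for the set of probability distributions on $X$. Uniqueness of a Nash equilibrium always means uniqueness among all mixed profiles. An equilibrium is *strict* if each player's action is her only best response.

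For a family $S=(S_j)_j$ of nonempty sets $S_j\subseteq A_j$, let $b_i(S)$ be the set of pure best responses of player $i$ to beliefs in $\prod_{j\ne i}\Delta(S_j)$. The product $\prod_jS_j$ is a *curb set* if $b_i(S)\subseteq S_i$ for all $i$ (Basu and Weibull [3]).

**Definition 1** Let $d\ge1$. The game has *dimension at most $d$* if there are maps $\phi_j:A_j\to\mathbb R^d$ such that, for all $i\ne j$ and $a_i,a_i'\in A_i$, the difference
$$u_i(a_i,a_{-i})-u_i(a_i',a_{-i})$$
is an affine function of $\phi_j(a_j)$ whenever the remaining players' actions are held fixed.

Extend $\phi_j$ to mixed actions by taking expectations. Put $\phi(\sigma)=(\phi_j(\sigma_j))_j$ and $Z=\prod_j\operatorname{conv}\phi_j(A_j)$.

**Remark 1** Replacing $\sigma_j$ by a mixed action with the same value of $\phi_j$ changes no other player's payoff differences. Hence the set of pure best responses of player $i$ to $\sigma_{-i}$ depends only on $z=\phi(\sigma)$, and not on $z_i$. Denote it by $B_i(z)$. Each set $\{z\in Z: a_i\in B_i(z)\}$ is closed, since it is the image under $\phi$ of a compact set.

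**Remark 2** The following games have dimension at most $d$.

- Two-player games whose payoff matrices have rank at most $d$.
- Games with finitely many real actions and payoffs that are polynomials of degree at most $d$ in each opponent's action. Take $\phi_j(a_j)=(a_j,\dots,a_j^d)$.
- Congestion games with $d$ resources, including those with weights and player-specific costs. Take $\phi_j(a_j)$ to be the incidence vector of the resources used.

### Motivating example

Let $m\ge5$ be odd. Each of two players chooses either one of $m$ equally spaced angles or a safe action $e$. If both choose angles, the payoffs are
$$u_1=\cos(\theta_1-\theta_2),\qquad u_2=\cos(\theta_2-\theta_1-4\pi/m).$$
An angle earns $0$ against $e$. The action $e$ always earns $\delta$, where $0<\delta<\sin(\pi/2m)\cos(\pi/m)$. The dimension is at most two, with $\phi_j(\theta)=(\cos\theta,\sin\theta)$ and $\phi_j(e)=0$.

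The profile $(e,e)$ is a strict equilibrium, and there is no other equilibrium. Indeed, if an angle were used, both $z_1$ and $z_2$ would be nonzero. The direction of $z_1$ would be within $\pi/m$ of that of $z_2$, which in turn would be within $\pi/m$ of that of $z_1$ rotated by $4\pi/m$. This is impossible.

Against a belief on two angles, some angle earns more than $\delta$. So players who recall two periods, and who repeat or best respond to what they recall, never leave the circle.

Now let them recall three periods, viewed as three slots. Repeating the profile of three periods ago preserves a slot, while best responding to that profile moves the slot around the circle. Player 2's three remembered angles can therefore come to surround the origin. Then $e$ is a best response for player 1, and afterwards for player 2. Three periods suffice however long the cycle is.

Here every angle can be produced from one predecessor. In general, producing one action may tie up the entire memory, and a different argument is needed.

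### Dynamic model

The game is played in periods $t=1,2,\dots$, starting from an arbitrary profile $\mathbf a(1)$. With memory $K$, the players in period $t$ observe the *window* $h$ of the last $\min\{K,t-1\}$ profiles. Let $A_i|_h$ be the set of actions of player $i$ in $h$.

### Behavior rules

Define
$$P_i^0(h)=A_i|_h,\qquad P_i^{r+1}(h)=P_i^r(h)\cup b_i\big(P^r(h)\big).$$
An action in $P_i^1(h)$ is either a repetition or a best response to a belief over remembered actions. We call such actions *admissible*. Each further level adds one step of forward-looking reasoning.

**Definition 2** A *$(K,n)$-mechanism* is any way of choosing actions, possibly random and time-dependent, such that $a_i(t)\in P_i^n(h)$ for all $i$ and $t\ge2$, where $h$ is the window for memory $K$. It is *rich* if for each game there is $\eta>0$ such that, after every history, every profile of admissible actions has probability at least $\eta$.

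The $n$-sophisticated mechanisms of [5] with memory $K$ are $(K,n)$-mechanisms. The simplest rich mechanism lets each player draw independently and uniformly from her admissible actions. For two players this is a random choice among the S0- and M2-rules of [5]. It is stationary and *uncoupled*, meaning that each player uses only her own payoff function.

## Possibility of learning

We use the following theorem of Browder [4], in the form due to Mas-Colell [13].

> Let $Z$ be a nonempty compact convex subset of a Euclidean space. Let $\Psi$ be a correspondence from $Z\times[0,1]$ to $Z$ with closed graph and nonempty convex values. Then $\{(z,\lambda):z\in\Psi(z,\lambda)\}$ has a connected subset that meets both $Z\times\{0\}$ and $Z\times\{1\}$.

Fix a game of dimension at most $d$ and a point $v\in Z$, called the *anchor*. For a family $T=(T_j)_j$ of possibly empty sets $T_j\subseteq A_j$, put
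$$Z(T)=\prod_j\operatorname{conv}\big(\{v_j\}\cup\phi_j(T_j)\big),\qquad J_i(T)=\bigcup_{z\in Z(T)}B_i(z).$$
The set $J_i(T)$ is nonempty and does not depend on $T_i$. Say that $T$ *represents* $z$ if $z\in Z(T)$ and $T_i\subseteq B_i(z)$ for all $i$.

A *chain* is a finite sequence of families, each representing some point, in which consecutive families differ for at most one player. If $T$ and $T'$ are consecutive in a chain, in either order, then
$$T_i\cup T_i'\subseteq J_i(T)\quad\text{for all } i. \tag{1}$$
Indeed, $T_i\subseteq J_i(T)$ by definition. For the player whose set changes, $T_i'\subseteq J_i(T')=J_i(T)$.

**Lemma 1** *For every anchor there are a Nash equilibrium $\sigma^*$, with supports of size at most $d+1$, and a chain from the family of empty sets to a family representing $\phi(\sigma^*)$. All sets in the chain have at most $d$ elements.*

**Proof** Apply the above theorem to
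$$\Psi(z,\lambda)=\prod_i\Big((1-\lambda)v_i+\lambda\operatorname{conv}\phi_i(B_i(z))\Big),$$
whose graph is closed by Remark 1. Let $\Gamma\subseteq Z$ be the projection of the resulting connected set. Then $\Gamma$ is connected. It contains $v$, the only fixed point for $\lambda=0$, and a fixed point $z^*$ for $\lambda=1$. By Carathéodory's theorem, $z_i^*=\phi_i(\sigma_i^*)$ for some $\sigma_i^*$ supported on at most $d+1$ elements of $B_i(z^*)$. Thus $\sigma^*$ is a Nash equilibrium.

We claim that each $z\in\Gamma$ is represented by a family of sets of size at most $d$. For each $i$ we can write
$$z_i-v_i=\sum_{a\in B_i(z)}\alpha_a\big(\phi_i(a)-v_i\big),\qquad \alpha\ge0,\quad \sum_a\alpha_a\le1.$$
Choose $\alpha$ with the smallest support. If the support has more than $d$ elements, there is a nonzero $\mu$ on it with $\sum_a\mu_a(\phi_i(a)-v_i)=0$. We may assume $\sum_a\mu_a\ge0$, so that some $\mu_a$ is positive. Subtract from $\alpha$ the largest multiple of $\mu$ that keeps it nonnegative. This shrinks the support and does not increase the sum, a contradiction. The claim follows by taking $T_i$ to be the support of $\alpha$.

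The set of points represented by a given family is closed. So $\Gamma$ is covered by finitely many closed sets, one for each family of sets of size at most $d$. The family of empty sets represents $v$. Since $\Gamma$ is connected, there is a sequence of such families, from the empty one to one representing $z^*$, in which any two consecutive families represent a common point.

Finally, if $T$ and $T'$ represent the same point, so does every family that takes each player's set from either $T$ or $T'$. We can therefore pass from $T$ to $T'$ one player at a time. □

The family of supports of $\sigma^*$ also represents $\phi(\sigma^*)$. By the last paragraph of the proof, the chain can be continued to this family. We call the result the *extended chain*. Its sets have at most $d+1$ elements, and at most $d$ if $\sigma^*$ is pure.

**Proposition 1** *Let $K\ge d+1$ and $n\ge1$, and fix a rich $(K,n)$-mechanism. In every finite game of dimension at most $d$, from every initial profile, the following hold with probability one.*

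*(a) In infinitely many periods, the sets $A_i|_h$ are exactly the supports of a Nash equilibrium.*

*(b) If the Nash equilibrium is unique and strict, it is played in all periods from some time on.*

**Proof** Take any history and let $o$ be its last profile. Apply Lemma 1 with $v=\phi(o)$. Then
$$J_i(T)=b_i\big((\{o_j\}\cup T_j)_j\big). \tag{2}$$
We construct an admissible continuation in blocks of $d+1$ periods. A block *displays* $T$ if each player $i$ first plays $o_i$, then the elements of $T_i$, and then $o_i$ in any remaining periods. Repeating $o$ displays the family of empty sets.

Suppose that the last block displays $T$, and that the next family $T'$ of the chain differs only for player $i$. In the next block, let each $j\ne i$ repeat her action from $d+1$ periods earlier. Throughout the block, her last $d+1$ actions then form the set $\{o_j\}\cup T_j$. By (1) and (2), every element of $T_i'$ is admissible for player $i$ throughout the block. She can also play $o_i$ in its first period, having played it $d+1$ periods earlier, and can repeat it later in the block. Hence the block can display $T'$.

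In this way we reach a block displaying a family that represents $\phi(\sigma^*)$. Now let the players, one per block, replace all their $d+1$ actions by a list of the support of $\sigma_i^*$, while the others repeat. Both before and after player $j$'s replacement, $\phi_j(\sigma_j^*)$ lies in the convex hull of the $\phi_j$-values of her list. So all these actions are best responses. Repeating the last block produces a window as in (a).

There are finitely many choices of $o$, so the length of this continuation is bounded by some $\Lambda$. After every history it has probability at least $\eta^\Lambda$, which proves (a). Under the assumption of (b), the window in (a) contains only the equilibrium $a^*$. Then $P_i^n(h)=\{a_i^*\}$ for all $i$, and play never changes again. □

The idea is that one period of memory stores an arbitrary old profile. The other $d$ periods store actions that, together with that profile, justify one another. Such actions can be exchanged without recalling how they were first obtained, so the memory requirement does not accumulate along the chain.

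The anchor is kept by repetition, even when it is not a best response. In the process of Hurkens [9], players must always best respond. In that case the anchor can be kept indirectly, at a logarithmic cost.

**Proposition 2** *Let $G$ have dimension at most $d$ and a unique and strict Nash equilibrium $a^*$. Put $k=\lfloor(d+1)(d+3)\ln|A|\rfloor+1$ and let $K\ge2(k+d)$. Suppose that the next profile always lies in $\prod_ib_i(P^0(h))$, and that each element of this set has conditional probability at least some $\eta>0$. Then, almost surely, $a^*$ is played from some time on.*

**Proof** As before, it suffices to construct a continuation of bounded length that fills the window with $a^*$. Let $f:A\to A$ select a pure best response for each player. Iterating $f$ from the last profile leads to a cycle $x(s)$, $s\in\mathbb Z_L$, with $x(s+1)=f(x(s))$ and $L\le|A|$. The profile $x(s+1)$ can be played whenever $x(s)$ is in the window.

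*Choice of the anchor.* By the centerpoint theorem (Rado [15]), for each $j$ there is a point $v_j$ such that every closed half-space containing $v_j$ contains at least $L/(d+1)$ of the points $\phi_j(x_j(s))$, counted with multiplicity. In particular $v\in Z$. We claim that there are $s_1,\dots,s_k$ with
$$v_j\in\operatorname{conv}\{\phi_j(x_j(s+s_r)):1\le r\le k\}\quad\text{for all } j \text{ and all } s\in\mathbb Z_L. \tag{3}$$

We use a sampling argument of the kind used for ε-nets (Haussler and Welzl [8]). Suppose that the convex hull of a set $Y$ of these points misses $v_j$, and let $p$ be its point nearest to $v_j$. Then $Y$ lies in the open half-space $\{y:\langle y-v_j,p-v_j\rangle>0\}$. By Carathéodory's theorem, $p$ is also the nearest point in the hull of at most $d+1$ elements of $Y$. So at most $L^{d+1}$ half-spaces arise for each $j$, and each contains at most a fraction $d/(d+1)$ of the points. For independent uniform $s_1,\dots,s_k$, condition (3) therefore fails with probability at most
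$$NL^{d+2}e^{-k/(d+1)}\le|A|^{d+3}e^{-k/(d+1)}<1.$$

*Preparation.* We use rounds of at most $k+d$ periods, so the whole previous round is always in the window. After $x(0)$, play $x(1)$ for $k$ periods, and regard these plays as $k$ markers on the cycle. To *advance* a marker at $s$ is to play $x(s+1)$. In each preparatory round, advance every marker once and one chosen marker a second time. After at most $kL$ such rounds, the markers can be at $s+s_1,\dots,s+s_k$ for some $s$.

*Following the chain.* Take the extended chain for the anchor $v$. Its sets have at most $d$ elements, and it ends at $(\{a_i^*\})_i$. In each further round, advance every marker once and use $d$ more periods to play the next family $T'$. If the previous round contained the family $T$, then (3) gives $J_i(T)\subseteq b_i(P^0(h))$ throughout the current round. By (1), player $i$ can play the elements of $T_i'$, and she can fill unused periods from $J_i(T)$. At the end every $a_i^*$ is in the window, so $a^*$ can be played $K$ times. □

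These proofs give no useful bound on waiting times. However, (1) is symmetric, so a chain can be followed in both directions. This lets the players perform a random walk on an undirected graph, which is a fast way to search with little memory (Aleliunas et al. [1]). For mixed equilibria we use the interpretation of an equilibrium as a pair of beliefs (Aumann and Brandenburger [2]).

**Proposition 3** *For each $d$ and each of (a) and (b) below, there is an uncoupled $(4d+10,1)$-mechanism, using a clock of period $2d+5$, with the following property. In every game of dimension at most $d$ and from every initial profile, the stated situation is reached within an expected number of at most $(2d+5)|A|^{3d+3}$ periods.*

*(a) If the Nash equilibrium is unique and strict, it is played forever.*

*(b) If $N=2$, each player holds a fixed belief and forever plays best responses to it, and the two beliefs form a Nash equilibrium. No assumption on the equilibria is needed.*

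**Proof** Let $o=\mathbf a(1)$. A *list* $W$ is a sequence of $d+1$ profiles, and $W_i$ is the set of player $i$'s actions in it. There are $M=|A|^{d+1}$ lists. Put
$$Q_i(W)=\{o_i\}\cup b_i\big((\{o_j\}\cup W_j)_j\big).$$
Call $W$ and $W'$ *adjacent* if $W_i\cup W_i'\subseteq Q_i(W)\cap Q_i(W')$ for all $i$. The first current list consists of copies of $o$. Each round has $2d+5$ periods, used as follows.

1. The players play $o$ and then the current list $W$. Let $x$ be the first profile of $W$.
2. Each player $i$ plays $d+1$ independent uniform draws from $Q_i(W)$. This produces a list $W'$.
3. Player $i$ plays an element of $(W_i\cup W_i')\setminus Q_i(W')$ if there is one, and $o_i$ otherwise. The next current list is $W'$ if the resulting profile is $o$, and $W$ otherwise.
4. Put $X_i=\{x_i\}$ in version (a) and $X_i=W_i$ in version (b). Player $i$ is *satisfied* if one belief in $\prod_{j\ne i}\Delta(X_j)$ makes all elements of $X_i$ best responses. She plays $x_i$ if she is satisfied, and another admissible action if not.

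Another admissible action exists in step 4, because either $X_i$ has a second element or $x_i$ is not a best response to $x_{-i}$.

If the outcome of step 4 is $x$, the search stops. All later rounds use lists with action sets $X_i$ and first profile $x$, and have $x$ in the three remaining periods. The stop thus remains visible. Every action above is admissible, and each player can determine her choice from her own payoffs, the clock, and the current and previous rounds.

When the search stops in version (a), $x$ is a pure Nash equilibrium. In version (b), each player's belief is supported on actions that are best responses to the other's belief. The two beliefs therefore form a Nash equilibrium.

It remains to bound the time. Let $w(W)=\prod_i|Q_i(W)|^{d+1}\le M$. Every current list satisfies $W_i\subseteq Q_i(W)$, so a proposal is accepted exactly when it is adjacent to the current list. Ignoring the stop, the current list is a Markov chain that moves to each other adjacent list with probability $1/w(W)$. It is reversible with weights $w$.

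The mean return time to a list $W'$ is thus at most $M^2/w(W')$. Conditioning on the first step from $W'$ shows that the expected time to reach $W'$ from an adjacent list is at most $M^2$.

Write each family of the extended chain for the anchor $\phi(o)$ as a list, repeating elements as needed and using $o_i$ for an empty set. By (1) and (2), consecutive lists are adjacent. So a path of at most $M-1$ edges joins the first list to a list of the supports of $\sigma^*$, where the search stops. The expected number of rounds is at most $(M-1)M^2+1\le M^3$. □

## Impossibility of learning

We now show that the memory in Proposition 1 cannot be reduced for depth one, and can be reduced by at most a constant factor for any fixed depth. The games adapt the cyclic construction of [5]. The new feature is that the cycle can be lengthened without raising the dimension.

**Proposition 4** *Suppose that either (a) $n=1$ and $d\ge K$, or (b) $n\ge1$ and $d\ge8K+2$. Then there is a two-player game of dimension at most $d$, with a unique and strict Nash equilibrium $(e,e)$, in which no $(K,n)$-mechanism ever plays $e$ unless $e$ occurs in the initial profile.*

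**Proof** Let $D=d+1$ and $L=1$ in case (a), and let $D=4K+1$ and $L=n$ in case (b). Divide the cycle $C=\mathbb Z_{DL}$ into $D$ consecutive *segments* of length $L$. Let $\bar k\in\{0,\dots,L-1\}$ be the position of $k$ in its segment. Choose $\rho,\delta>0$ with
$$\frac\rho D<\delta<\frac{1-\rho}{D-1}-\frac1D. \tag{4}$$
If $k$ and $l$ lie in the same segment, put
$$\kappa(k,l)=1+\frac{\rho}{L^2}\big(\bar l^{\,2}-(\bar k-\bar l)^2\big)\in[1-\rho,1+\rho].$$
Otherwise put $\kappa(k,l)=0$. The game is shown in Table 1.

**Table 1** Cyclic games of small dimension

| Player 1\2 | $l\in C$ | $e$ |
|---|---|---|
| $k\in C$ | $\kappa(k,l)-\frac1D,\ \ \kappa(l-1,k)-\frac1D$ | $0,\ \delta$ |
| $e$ | $\delta,\ 0$ | $\delta,\ \delta$ |

*Dimension.* Let $\chi(l)\in\mathbb R^D$ be the indicator vector of the segment of $l$, and set $\phi_j(e)=0$. Since $\kappa(k,l)$ is affine in $\bar l$ within a segment, all payoffs are affine in the statistic $\phi_j(l)=(\chi(l),\bar l\chi(l))$ of the opponent's action. This gives dimension at most $2D=8K+2$ in case (b). In case (a) we can use $\phi_j(l)=\chi(l)-\frac1D(1,\dots,1)$, which lies in a space of dimension $D-1=d$.

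*Best responses.* If $k\in C$ is a best response of player 1, it earns at least $\delta>0$, so its segment has positive probability. Within that segment, the payoff decreases with the distance from the conditional mean of the belief. Hence:

($*$) The segment of $k$ contains points $l\le k\le l'$ of the support of the belief.

If $l\in C$ is a best response of player 2, the same statement holds for $l-1$ in place of $k$.

*Uniqueness.* Clearly $(e,e)$ is a strict equilibrium. Consider any other equilibrium. By ($*$), player 1 uses an action in $C$. Take a segment that she uses, and let $k$ be her first action in it. Player 2 uses some $l\le k$ in that segment. Player 1 then uses an action in the segment of $l-1$, no later than $l-1$. By the choice of $k$, this must be the preceding segment. Hence she uses every segment.

Let $q$ be player 2's probability on $C$. Some segment has probability at most $q/D$, and player 1's actions there earn at most $\rho q/D<\delta$. This is a contradiction.

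*The trap.* Against a belief concentrated on at most $D-1$ segments, some action earns at least $(1-\rho)/(D-1)-1/D$. By (4), $e$ is not a best response to such a belief. This proves case (a).

In case (b), suppose that $e$ is not in the window. Call a segment *occupied* if it contains a remembered action of either player. There are at most $2K$ of these. We claim that, for $r\le n$, each action in $P_1^r(h)\cup P_2^r(h)$ lies either in an occupied segment or in the first $r$ positions of a segment directly after an occupied one.

This is clear for $r=0$. If it holds for $r<n$, beliefs over these actions involve at most $4K=D-1$ segments, so $e$ is not added. By ($*$), each new action lies in a segment already reached or directly follows one, and is at most one position beyond the last action reached there. This proves the claim for $r+1$. Hence $e$ is never played. □

Proposition 1(b) assumes that there is no other Nash equilibrium. One might expect it to be enough that there is no other minimal curb set, as is the case with large memory. This fails in dimension two.

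**Proposition 5** *For every $K$ there is a two-player game of dimension at most two whose only minimal curb set is a strict Nash equilibrium, together with an initial profile from which no $(K,1)$-mechanism reaches that equilibrium.*

**Proof** Take a complete binary tree of height $2K+2$. Give its internal nodes $w$ distinct numbers $c_w\in\{10,20,\dots\}$. Each player's actions are the nodes and two *guards* $w^+,w^-$ for each internal node $w$.

Each action has a location $p$. The children of $w$ are at $c_w-1$ and $c_w+1$, the root is at $c_{\rm root}$, and the guards are at $0$. Against an action at $p$, with $\tau=p-c_w$,

- a leaf earns $0$;
- an internal node $w$ earns $2-\tau^2$;
- a guard $w^\pm$ earns $\frac32-\tau^2\pm\tau$.

The statistic $(p,p^2)$ shows that the dimension is at most two. The root is the only best response to itself.

The best response to any other node is a guard, and all leaves are best responses to a guard. All leaves are also best responses to an even mixture of two leaves with different parents, because then $E[\tau^2]\ge16$ for every $w$. Finally, $w$ is the best response to an even mixture of its children. A curb set that did not contain (root, root) would therefore contain all leaves for both players, and by induction all nodes. So (root, root) is the only minimal curb set.

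Next, let an internal node $w$ be a best response to a belief that gives the root probability zero. Then $E[\tau^2]\le2$. Suppose that the child at $c_w-1$ has probability zero. On the support of the belief we have $\tau=1$ or $|\tau|\ge9$, so $(\tau-1)(\tau+9)\ge0$. Taking expectations gives $E[\tau]\ge7/8$, and $w^+$ is strictly better than $w$. The other child is symmetric. Hence, until the root is played, a new internal node can enter the window only if both of its children are there.

We finish with the pebbling argument of Paterson and Hewitt [14]. Start from a profile of guards, and mark the nodes in the window. In each period, add the new marks one at a time and then remove the expired ones. There are never more than $2K+2$ marks.

If the root is ever played, there is a first moment at which every path from a leaf to the root has a mark. The mark just added is on a leaf, since the paths through a newly marked internal node are already marked at its children. The path from this leaf has no other mark. So each of the $2K+2$ subtrees branching off the path contains a mark. This makes $2K+3$ marks, a contradiction. □

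## Concluding remarks

### Extensions

With two players, it is enough that one of them has simple incentives.

**Proposition 6** *For $N=2$, Proposition 1 remains true if the condition in Definition 1 is imposed only on the payoffs of player 1.*

**Proof** Up to a term independent of her own action, player 1's payoff from $a$ is $\ell_a(z_2)$ for an affine function $\ell_a$ on $\mathbb R^d$. Suppose first that no $d+2$ of these functions agree at any point, so that $|B_1(z)|\le d+1$.

Let $\phi_1$ be the identity on $\Delta(A_1)$, and replace the first factor of $\Psi$ by $\Delta(B_1(z))$. In the definition of representation, require $z_1\in\Delta(T_1)$ and $T_1\subseteq B_1(z)$ for player 1. The proof of Lemma 1 then gives a chain starting at some $(T_1,\emptyset)$, where $T_1$ consists of best responses to $o_2$. Player 1 needs no anchor and uses all $d+1$ periods of a block for $T_1$. The proof of Proposition 1 now gives the required continuation.

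In general, add a constant to each $\ell_a$. Almost every choice of constants has the above property, because the $d+1$ differences among $d+2$ affine functions range over a proper affine subspace of $\mathbb R^{d+1}$. Let the constants tend to zero along such choices. From a given window, shortest continuations have bounded length, since there are finitely many windows. So one continuation works for infinitely many of the perturbed games.

Best-response inequalities survive in the limit. This continuation is therefore admissible in $G$, and its final window contains the supports of a Nash equilibrium of $G$. By repeating only actions in these supports, each before it is forgotten, the players clear the window of all other actions. The probability argument of Proposition 1 completes the proof. □

Consequently, if a two-player game with a unique and strict Nash equilibrium deceives a rich mechanism with memory $K\ge2$, both of its payoff matrices have rank at least $K$.

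### Practical possibility and future directions

A designer need not know the game in order to choose the memory of an algorithm. If the equilibrium is unique and strict, a bound on the number of payoff-relevant statistics is enough. Randomness is used only to choose among repetitions and best responses, and it disappears once the equilibrium fills the window.

Several questions remain open. For depth $n\ge2$ we have located the required memory only between roughly $d/8$ and $d+1$. We do not know whether the logarithm in Proposition 2 is necessary. Finally, the mechanism of Proposition 3 relies on a common schedule, and in part (b) it yields equilibrium beliefs but not necessarily equilibrium frequencies of play. It would be useful to obtain the same speed from a stationary rule with memory $d+1$.
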